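# A SHARP REMEZ INEQUALITY FOR CHARACTERISTIC FUNCTIONS AND THE LOW LEVEL SETS IN THE DECONVOLUTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trong, Phuong, Tuyen and Thanh control Tikhonov's regularization in density deconvolution through the Lebesgue measure of the set where the characteristic function of the error is small. We determine how large this set can be. If $\mu$ is a probability measure on $[-L,L]$ and $E\subset[0,R]$ is a closed set of measure $\eta R$, $0<\eta<1$, we prove that

$$\max_{t\in E}|\mu^{\rm ft}(t)|\ \ge\ 1\Big/\cosh\Big(k\,\ln\cot\frac{\pi\eta}{4(2-\eta)}\Big),\qquad k=\frac{(2-\eta)LR}{\pi}.$$

Equality is possible exactly when $k$ is an integer, and then only for one Dolph–Chebyshev distribution and one interval $E$. It follows that the constants $2e$ and $15e^3$, which these authors obtain from Cartan's theorem, can be replaced by $2/\pi$ and $8/\pi$. The first cannot be lowered, and with it fixed, neither can the second. For errors in $[-L,L]$ and unrestricted square integrable targets, we also find the exact limiting worst-case proportion of the frequencies $|t|\le c\ln n$ that no estimator can recover. Tikhonov's regularization attains this proportion.

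*AMS subject classifications:* 42A82, 41A17, 60E10, 62G07.

*Key words:* Deconvolution, low level sets, Remez inequality, positive definite functions, Tikhonov's regularization.

## 1 Introduction

Suppose that we observe i.i.d. random variables

$$Y_j=X_j+Z_j,\qquad j=1,\dots,n,\tag{1}$$

where $X_j$ has an unknown density $f$ and the independent error $Z_j$ has a known density $g$. We write $g^{\rm ft}(t)=\int e^{itx}g(x)\,dx$, use the same notation for measures, and let $m$ denote Lebesgue measure. The observations have characteristic function $f^{\rm ft}g^{\rm ft}$, so they carry little information on $f^{\rm ft}$ in the *low level set*

$$B_{\rho,R}=\{t\in\mathbb R:\ |g^{\rm ft}(t)|<\rho,\ |t|<R\}.$$

Devroye [3] proved that consistent estimation is possible when $g^{\rm ft}\ne0$ almost everywhere. Hall and Meister [7] and Belomestny and Goldenshluger [2] obtained optimal rates under structural assumptions on the zeros of $g^{\rm ft}$. Trong, Phuong, Tuyen and Thanh [13], following [14], made no assumption on the zeros. For $q>1/2$ and $1<\gamma<2$ they considered the classes of densities

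$$\mathcal F_{q,K}=\{f:\ |f^{\rm ft}(t)|^2\le K(1+t^2)^{-q}\},$$

$$\mathcal G_{s_0,\gamma,M,T}=\Big\{g:\ \int g(x)e^{s_0|x|^\gamma}dx\le M,\ \|g\|_2^2\le T\Big\}.$$

Their rates rest on the following estimate. Fix $\beta\in(0,1)$, put $s_\varepsilon=\inf\{s>0:\int_{|x|\ge s}g\le\varepsilon\}$, and let $R_\varepsilon$ be the positive solution of

$$c_1s_\varepsilon R_\varepsilon\Big[\Big(q+\frac12\Big)\ln R_\varepsilon+\ln c_2\Big]=-\ln(\varepsilon^\beta+\varepsilon).\tag{2}$$

Lemma 3.1 of [13] states that, with $c_1=2e$ and $c_2=15e^3$,

$$m(B_{\varepsilon^\beta,R_\varepsilon})\le2R_\varepsilon^{1/2-q}\tag{3}$$

for $g\in\mathcal G_{s_0,\gamma,M,T}$ and small $\varepsilon$. The proof truncates $g$ to $[-s_\varepsilon,s_\varepsilon]$ and applies Cartan's minimum modulus theorem. It does not exploit the sign of $g$. This leads to an extremal problem: *how small can the characteristic function of a distribution on $[-L,L]$ be on a subset of $[0,R]$ of given measure?*

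Problems of this kind go back to Remez [11]. For functions of exponential type, Cartan's theorem and the estimate of Kovrijkine [8] give local bounds with non-sharp constants. Tikhonov and Yuditskii [12] found the sharp inequality for trigonometric polynomials. In our terms, it covers lattice distributions, with the set measured within a full period. The recent sharp integral inequalities [1, 15] for band-limited functions concern sets whose complement in the whole line has finite measure.

Positivity is known to restrict the *number of zeros*. Obrechkoff [10] showed this for polynomials with nonnegative coefficients, and Eremenko and Fryntov [5] strengthened his inequality. Logan [9] showed that a real characteristic function of type $L$ has at most $2LR/\pi$ zeros in $[0,R]$; see also [6]. To our knowledge, the sharp bound for the measure of low level sets was not known.

We prove such a bound for arbitrary distributions on $[-L,L]$ and find all cases of equality. From [11] we take the idea of pushing a set to one end of the interval. From [5] we take the idea of combining a triangular test function with the inequality $u(x+iy)\le u(iy)$. The extremal distributions are Dolph's antenna weights [4]. The main new tool is an explicit Green function for a nonlocal boundary value problem in a strip, together with a monotonicity property of this function.

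Section 2 relates the risk at a single frequency to the size of $g^{\rm ft}$. Section 3 states the inequality (Theorem 3.1) and derives from it the best constants in (2) and the statistical results. Section 4 contains the proof of Theorem 3.1.

## 2 Tikhonov's regularization at a single frequency

For $g\in L^2(\mathbb R)$ and $\delta>0$, the estimator $\hat f_\delta$ of [13] is given by

$$\hat f_\delta^{\rm ft}(t)=\frac{\overline{g^{\rm ft}(t)}}{\delta+|g^{\rm ft}(t)|^2}\,\frac1n\sum_{j=1}^ne^{itY_j}.$$

Splitting its error into bias and variance gives

$$\mathbb E|\hat f_\delta^{\rm ft}(t)-f^{\rm ft}(t)|^2\le\frac{\delta^2|f^{\rm ft}(t)|^2+n^{-1}|g^{\rm ft}(t)|^2}{(\delta+|g^{\rm ft}(t)|^2)^2}.\tag{4}$$

We compare the two risks

$$r_n(t,g)=\inf_{\hat\theta}\sup_f\mathbb E|\hat\theta-f^{\rm ft}(t)|^2,\qquad r_n^{\rm Tik}(t,g)=\sup_f\mathbb E|\hat f_{1/n}^{\rm ft}(t)-f^{\rm ft}(t)|^2.$$

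Here $f$ ranges over all densities in $L^2(\mathbb R)$, and $\hat\theta$ over all estimators, which may depend on $t$ and $g$.

**Lemma 2.1** *We have $r_n(t,g)\le r_n^{\rm Tik}(t,g)\le(1+n|g^{\rm ft}(t)|^2)^{-1}$.*

**Proof.** Take $\delta=1/n$ in (4) and use $|f^{\rm ft}|\le1$. ■

**Lemma 2.2** *Let $g$ be supported in $[-L,L]$ and let $|t|\ge1$. Then, with $C_L$ depending only on $L$,*

$$r_n(t,g)\ge\frac14-C_L\sqrt n\max_{|s-t|\le1}\big(|g^{\rm ft}(s)|+|(g^{\rm ft})'(s)|\big).$$

**Proof.** The density $f_0(x)=2(x-\sin x)/(\pi x^3)$ has Fourier transform $(1-|s|)_+^2$ and is bounded below by a positive multiple of $(1+x^2)^{-1}$. The functions $f_\pm(x)=f_0(x)(1\pm\cos tx)$ are densities, and $f_\pm^{\rm ft}(t)=\pm1/2$.

Write $h_\pm=f_\pm*g=h_0\pm d$, where $h_0=f_0*g$. Then $h_0(x)\ge c_L(1+x^2)^{-1}$ for some $c_L>0$, and

$$d^{\rm ft}(s)=\tfrac12\big(f_0^{\rm ft}(s-t)+f_0^{\rm ft}(s+t)\big)g^{\rm ft}(s).$$

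By Parseval's identity,

$$H^2:=\int(\sqrt{h_+}-\sqrt{h_-})^2\le\frac2{c_L}\int(1+x^2)d(x)^2dx\le C_L'\max_{|s-t|\le1}\big(|g^{\rm ft}(s)|+|(g^{\rm ft})'(s)|\big)^2.$$

The joint densities $p_\pm$ of the sample satisfy $\int\min(p_+,p_-)\ge1-\sqrt n\,H$. Since $|\hat\theta-\frac12|^2+|\hat\theta+\frac12|^2\ge\frac12$, the average of the risks at $f_+$ and $f_-$ is at least $\frac14(1-\sqrt n\,H)$. ■

## 3 Low level sets and approximation results

For $0<\eta<1$ put

$$\Psi(\eta)=\frac{2-\eta}\pi\,\ln\cot\frac{\pi\eta}{4(2-\eta)}.$$

This function is continuous and strictly decreasing from $+\infty$ to $0$. Moreover,

$$\Psi(\eta)\le\frac2\pi\ln\frac8{\pi\eta},\qquad\Psi(\eta)=\frac2\pi\ln\frac8{\pi\eta}+o(1)\quad(\eta\to0).\tag{5}$$

Given also $R>0$, put

$$a=\frac{\pi(1-\eta)}{2-\eta},\qquad b=\frac\pi{(2-\eta)R},\qquad\omega=\operatorname{arccosh}(\sec a)=bR\,\Psi(\eta).\tag{6}$$

The map $t\mapsto bt$ takes $[(1-\eta)R,R]$ onto $[a,\pi-a]$. Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and define

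$$\Phi_j(t)=\frac{\mathcal T_j(\sec a\,\cos bt)}{\mathcal T_j(\sec a)}.$$

Then

$$\max_{(1-\eta)R\le t\le R}|\Phi_j(t)|=\frac1{\cosh j\omega}.\tag{7}$$

The following is the main theorem. Its proof is postponed to Section 4.

**Theorem 3.1** *Let $L,R>0$ and $0<\eta<1$. Let $\mu$ be a probability measure on $[-L,L]$ and let $E\subset[0,R]$ be a closed set with $m(E)=\eta R$. Then*

$$\max_{t\in E}|\mu^{\rm ft}(t)|\ge\frac1{\cosh(LR\,\Psi(\eta))}.\tag{8}$$

*Equality holds if and only if $k=(2-\eta)LR/\pi$ is an integer, $E=[(1-\eta)R,R]$ and $\mu^{\rm ft}=\Phi_k$.*

We first check that the functions $\Phi_j$ are admissible, using the classical transfer matrix of the Ising ring.

**Lemma 3.2** *For each integer $j\ge1$, $\Phi_j$ is the characteristic function of a symmetric random variable $W_j$ with $|W_j|\le jb$ and*

$$\mathbb Ee^{yW_j}\le\exp\Big(\frac{jb^2y^2}{2\sin^2a}\Big),\qquad y\in\mathbb R.$$

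**Proof.** The matrix

$$\begin{pmatrix}e^{ibt}\sec a&e^{-ibt}\tan a\\ e^{ibt}\tan a&e^{-ibt}\sec a\end{pmatrix}$$

has determinant $1$ and trace $2\sec a\cos bt$. The trace of its $j$-th power is therefore $2\mathcal T_j(\sec a\cos bt)$. Expanding that trace gives a combination of the functions $e^{ilbt}$, $|l|\le j$, with nonnegative coefficients. As $\Phi_j$ is even and $\Phi_j(0)=1$, the first assertion follows.

Next, $\mathbb Ee^{yW_j}=\mathcal T_j(\sec a\cosh by)/\mathcal T_j(\sec a)$. The zeros of $x\mapsto\mathcal T_j(x\sec a)$ are symmetric and lie in $(-\cos a,\cos a)$. A pair of zeros $\pm c$ contributes the factor

$$1+\frac{\sinh^2by}{1-c^2}\le(\cosh by)^{2/\sin^2a}\le e^{b^2y^2/\sin^2a},$$

by Bernoulli's inequality. A zero at the origin contributes $\cosh by\le e^{b^2y^2/2}$. ■

When $k$ is not an integer, (7) and (8) place the smallest possible value of $\max_E|\mu^{\rm ft}|$ between $1/\cosh(k\omega)$ and $1/\cosh(\lfloor k\rfloor\omega)$. We do not determine it exactly in that case.

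**Remark.** Positivity is essential in (8). Let $I_{2j}$ be the modified Bessel function, let $R=3j/2$, and put $\varphi(t)=I_{2j}(\sqrt{R^2-t^2})/I_{2j}(R)$. This is an even entire function of exponential type $L=1$.

By Debye's asymptotic formula, $I_{2j}(R)^{1/(2j)}\to e^{5/4}/3>1$. Since $I_{2j}$ increases on $[0,R]$ and $|J_{2j}|\le1$ on $\mathbb R$, we get $|\varphi|\le1=\varphi(0)$ on $\mathbb R$ for large $j$. Yet $\varphi=O(\eta^j)$ on $[(1-\eta)R,R]$ as $\eta\to0$, whereas the right side of (8) has the larger order $\eta^{3j/\pi}$. So (8) cannot follow from growth conditions alone.

By truncation, Theorem 3.1 applies to all densities.

**Corollary 3.3** *Let $g$ be any probability density, $0<\varepsilon\le\rho$ and $\rho+\varepsilon\le1/2$. Then for all $R>0$,*

$$m(B_{\rho,R})\le\frac{16}\pi\,R\,(\rho+\varepsilon)^{\pi/(2s_\varepsilon R)}.\tag{9}$$

**Proof.** Let $E=\{t\in[0,R]:|g^{\rm ft}(t)|\le\rho\}$ and $\eta=m(E)/R$. Then $\eta<1$ and $m(B_{\rho,R})\le2\eta R$, so we may assume $\eta>0$.

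The function $(1-\varepsilon)^{-1}g\mathbf 1_{[-s_\varepsilon,s_\varepsilon]}$ is a density whose Fourier transform has modulus at most $(\rho+\varepsilon)/(1-\varepsilon)$ on $E$. Theorem 3.1 gives

$$\cosh(s_\varepsilon R\,\Psi(\eta))\ge\frac{1-\varepsilon}{\rho+\varepsilon}\ge\cosh\Big(\ln\frac1{\rho+\varepsilon}\Big),$$

where the last step uses $1-2\varepsilon\ge(\rho+\varepsilon)^2$. Now apply the first relation in (5). ■

We can now determine how far Lemma 3.1 of [13] can be improved.

**Theorem 3.4** *Let $q>1/2$, $0<\beta<1$ and $c_1,c_2>0$, and define $R_\varepsilon$ by (2).*

*(i) If $c_1=2/\pi$ and $c_2=8/\pi$, then (3) holds for every probability density $g$ and every $\varepsilon>0$ with $\varepsilon^\beta+\varepsilon\le1/2$.*

*(ii) Suppose that $c_1<2/\pi$, or that $c_1=2/\pi$ and $c_2<8/\pi$. Let $1<\gamma<2$, and suppose that $\mathcal G_{s_0,\gamma,M,T}$ contains a compactly supported density $g_0$ with $\int g_0e^{s_0|x|^\gamma}dx<M$. Then there is a fixed $g\in\mathcal G_{s_0,\gamma,M,T}$ for which (3) fails along a sequence $\varepsilon\to0$.*

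For instance, a uniform density can serve as $g_0$ whenever $M>\exp(s_0(2T)^{-\gamma})$.

**Proof.** Part (i) is (9) with $\rho=\varepsilon^\beta$ and $R=R_\varepsilon$. We prove (ii) in two steps.

**Step 1: construction of $g$.** Fix $\kappa>1$, with $\kappa c_2<8/\pi$ if $c_1=2/\pi$. For large $R$ put

$$\eta=\kappa R^{-q-1/2},\qquad k=\lceil R^{3/2}\rceil,\qquad L=kb,\qquad\varepsilon^\beta=2e^{-LR\Psi(\eta)},$$

with $a,b$ as in (6). Then $L\sim\frac\pi2\sqrt R$ and $\varepsilon\to0$ as $R\to\infty$. By Lemma 3.2, the variable $U=W_k$ satisfies $|U|\le L$ and $\mathbb Ee^{yU}\le e^{\sigma^2y^2/2}$ with $\sigma^2=O(R^{-1/2})$. By (7), its characteristic function has modulus less than $\varepsilon^\beta$ on $[(1-\eta)R,R]$.

Let $U_0$ have density $g_0$, supported in $[-L_0,L_0]$, and let $\sigma_*>0$. Choose $R_1<R_2<\cdots$ inductively, and give the index $j$ to the quantities associated with $R_j$. We take $R_j$ so large that

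$$L_0+\dots+L_{j-1}+1\le R_j^{1/4},\qquad\sigma_j^2\le2^{-j}\min\Big\{\sigma_*^2,\ \min_{1\le i<j}\frac1{2\ln(2/\varepsilon_i)}\Big\}.\tag{10}$$

Take $U_0,U_1,\dots$ independent. The series $Z=\sum_{j\ge0}U_j$ converges almost surely, and its density $g$ satisfies $\|g\|_2\le\|g_0\|_2$. Fatou's lemma and Chernoff's bound give

$$\mathbb P\Big(\Big|\sum_{i>j}U_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_{i>j}\sigma_i^2}\Big),\qquad j\ge0,\ x>0.\tag{11}$$

Since $U_0$ is bounded and $\gamma<2$, the case $j=0$ shows that $\mathbb Ee^{s_0|Z|^\gamma}\le M$ when $\sigma_*$ is small enough. Thus $g\in\mathcal G_{s_0,\gamma,M,T}$.

**Step 2: failure of (3).** By (10) and (11) with $x=1$, we have $s_{\varepsilon_j}\le L_j+R_j^{1/4}$. Hence

$$\frac{c_1s_{\varepsilon_j}R_j\ln(c_2R_j^{q+1/2})}{L_jR_j}\le c_1\ln(c_2R_j^{q+1/2})+o(1).$$

On the other hand, (5) gives

$$\frac{-\ln(\varepsilon_j^\beta+\varepsilon_j)}{L_jR_j}\ge\Psi(\eta_j)-\frac{\ln4}{L_jR_j}=\frac2\pi\ln\Big(\frac8{\pi\kappa}R_j^{q+1/2}\Big)+o(1).$$

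The second quantity exceeds the first for large $j$. The left side of (2) increases with $R_\varepsilon$ wherever it is positive, so $R_{\varepsilon_j}\ge R_j$.

Finally, the characteristic function of $U_j$ is a factor of $g^{\rm ft}$. Therefore

$$m(B_{\varepsilon_j^\beta,R_{\varepsilon_j}})\ge2\eta_jR_j=2\kappa R_j^{1/2-q}>2R_{\varepsilon_j}^{1/2-q}.\qquad■$$

The function $\Psi$ also has an exact statistical meaning. Let $\mathcal G_L$ be the set of all densities in $L^2(\mathbb R)$ supported in $[-L,L]$. In the next statement $m$ may be read as outer measure.

**Theorem 3.5** *Let $L,c>0$, $0<\theta<1/4$ and $R_n=c\ln n$. Then*

$$\lim_{n\to\infty}\ \sup_{g\in\mathcal G_L}\frac{m\{|t|\le R_n:\ r_n(t,g)>\theta\}}{2R_n}=\Psi^{-1}\Big(\frac1{2Lc}\Big).$$

*The same holds with $r_n^{\rm Tik}$ in place of $r_n$.*

**Proof.** Call the right side $\eta_*$. By Lemma 2.1, both sets are contained in $\{|g^{\rm ft}|\le(\theta n)^{-1/2}\}$. Suppose that $\theta n>1$ and that the latter set fills a proportion $\eta>0$ of $[0,R_n]$. Then (8) gives $LR_n\Psi(\eta)\ge\frac12\ln(\theta n)$. So $\eta\le\eta_*+o(1)$, uniformly in $g$.

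For the lower bound, fix $0<\eta<\eta_*$ and choose $L'<L$ with $L'c\,\Psi(\eta)>1/2$. Use (6) with $R=R_n$ and put $k=\lfloor L'/b\rfloor$. Let $g_n\in\mathcal G_L$ be the density of $W_k+U$, where $U$ is independent of $W_k$ and uniform on $[L'-L,L-L']$.

We use (7) and Markov's inequality $|\mathcal T_k'|\le k^2$ on $[-1,1]$. On $[(1-\eta)R_n,R_n]$ they give

$$|g_n^{\rm ft}|+|(g_n^{\rm ft})'|\le\frac{1+L+k^2b\sec a}{\cosh k\omega}=O\big(n^{-L'c\Psi(\eta)}\ln n\big)=o(n^{-1/2}).$$

By Lemma 2.2, for large $n$ we have $r_n(t,g_n)>\theta$ whenever $(1-\eta)R_n+1\le|t|\le R_n-1$. The lower limit is thus at least $\eta$, for both risks. Let $\eta\uparrow\eta_*$. ■

Since (9) holds for all $R$ simultaneously, it also multiplies by four the exponents in Theorems 3.2 and 3.3 of [13]. This by-product does not need the sharp constants.

**Corollary 3.6** *Let $q>1/2$, $1<\gamma<2$ and $\delta=n^{-\alpha}$ with $0<\alpha<1/2$. Uniformly over $f\in\mathcal F_{q,K}$ and $g\in\mathcal G_{s_0,\gamma,M,T}$,*

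$$\mathbb E\|\hat f_\delta-f\|_2^2=O\big((\ln n)^{-(2q-1)(1-1/\gamma)}\big).$$

*If in addition $g$ is supported in $[-L,L]$, the bound is $O((\ln n)^{-(2q-1)})$.*

**Proof.** Put $\rho=\delta^{1/4}$. Integrating (4), we get

$$\mathbb E\|\hat f_\delta-f\|_2^2\le\frac K{2\pi}\int_{|g^{\rm ft}|<\rho}|t|^{-2q}dt+\delta\|f\|_2^2+\frac T{n\delta^2}.$$

The last two terms decay as powers of $n$. Put $N=\frac\pi{2s_\rho}\ln\frac1{2\rho}$. For large $n$, (9) with $\varepsilon=\rho$ shows that the integral equals

$$2q\int_0^\infty\frac{m(B_{\rho,R})}{R^{2q+1}}dR\le\frac{32q}\pi\int_0^\infty R^{-2q}e^{-N/R}dR=\frac{32q}\pi\Gamma(2q-1)N^{1-2q}.$$

Finally, $s_\rho\le(s_0^{-1}\ln(M/\rho))^{1/\gamma}$ in the first case and $s_\rho\le L$ in the second. ■

## 4 Proof of Theorem 3.1

Throughout this section $0<a<\pi/2$, $\omega=\operatorname{arccosh}(\sec a)$, $I=[a,\pi-a]$ and $z=x+iy$. We write $S$ for the strip $0\le x\le\pi$.

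The following result of Tikhonov and Yuditskii [12, Theorem 1.2] is used only for the case of equality.

**Lemma 4.1** *Let $P$ be a polynomial of degree $j\ge1$ with $|P|\le1$ on a subset of the unit circle of length at least $2\pi-4a$. Then $\max_{|\zeta|=1}|P(\zeta)|\le\mathcal T_j(\sec a)$. Equality holds if and only if*

$$P(e^{2it})=e^{i(jt+t_1)}\mathcal T_j(\sec a\,\cos(t-t_0))$$

*for some real $t_0,t_1$.*

Let

$$J(w)=\operatorname{arccosh}\frac{|w-1|+|w+1|}2$$

be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It is continuous and subharmonic on $\mathbb C$, vanishes exactly on $[-1,1]$, and has Riesz mass $1$. The next lemma is where the positivity of $\mu$ enters.

**Lemma 4.2** *Let $\mu$ be a probability measure on $[-L,L]$ and let $0<\rho<1$. Put $\varphi(z)=\int\cos(zs)\,d\mu(s)$ and $u=J(\varphi/\rho)$. Then $u$ is continuous, nonnegative, subharmonic, and even in $x$ and in $y$. It vanishes at each real $t$ with $|\mu^{\rm ft}(t)|\le\rho$. Moreover, $u(0)=\operatorname{arccosh}(1/\rho)$ and*

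$$u(x+iy)\le u(iy)\le L|y|+\ln(2/\rho).\tag{12}$$

**Proof.** Only (12) needs an argument. The function $r\mapsto|w-r|+|w+r|$ is even and convex, hence nondecreasing for $r\ge0$. Also $|\cos\zeta-1|+|\cos\zeta+1|=2\cosh(\operatorname{Im}\zeta)$. Therefore

$$|\varphi(z)-\rho|+|\varphi(z)+\rho|\le|\varphi(z)-1|+|\varphi(z)+1|\le2\int\cosh(ys)\,d\mu(s)=2\varphi(iy).$$

Equality holds throughout at $z=iy$, since $\varphi(iy)\ge1$. This gives the first inequality in (12). The second follows from $\varphi(iy)\le e^{L|y|}$. ■

We shall integrate $\Delta u$ against a nonnegative function $V$ on $S$ satisfying

$$V(\pi+iy)=0,\qquad V_x(iy)=V_x(\pi+iy)\quad(y\ne0).\tag{13}$$

These conditions make the boundary terms combine into $u(iy)-u(\pi+iy)$, whose sign is known from (12).

Put

$$F(s)=1-s\cot s,\qquad\Omega(s)=\operatorname{Re}\int_0^sF(\zeta)\,d\zeta.$$

The function $F$ is even, and it is nonnegative and increasing on $[0,\pi)$. Its poles $j\pi$, $j\ne0$, have real residues $-j\pi$. Hence $\Omega$ is single-valued and harmonic away from these poles. For $0<t<\pi$ define

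$$G(z,t)=\frac1\pi\big[\Omega(\pi-z+t)+\Omega(\pi-z-t)-2\Omega(\pi-z)\big].$$

**Lemma 4.3** *The function $G(\cdot,t)$ is even in $y$ and satisfies (13). The function $G(z,t)+\ln|z-t|-2\ln|z|$ is harmonic near $S$. As $|y|\to\infty$ in $S$, both $G$ and its gradient in $z$ are $O(|y|e^{-2|y|})$, uniformly in $t$.*

**Proof.** For $z\in S$, the only pole of $F$ that the three arguments can meet is $\pi$. Near it, $\Omega(s)+\pi\ln|s-\pi|$ is harmonic. This gives the stated singularities.

The symmetry $\Omega(\bar s)=\Omega(s)$ gives evenness in $y$, and $\Omega(-\bar s)=-\Omega(s)$ gives $G(\pi+iy,t)=0$. Since $F(s+\pi)=F(s)-\pi\cot s$,

$$G_x(iy,t)-G_x(\pi+iy,t)=\operatorname{Re}\big[\cot(t-iy)+\cot(-t-iy)-2\cot(-iy)\big]=0.$$

For $y\ne0$ we have

$$\pi G(z,t)=\int_{-t}^t(t-|r|)\operatorname{Re}F'(\pi-z+r)\,dr.$$

The decay follows because $F'(s)\mp i$ and $F''(s)$ are $O(|s|e^{-2|\operatorname{Im}s|})$ as $\operatorname{Im}s\to\pm\infty$. ■

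The next lemma controls $G$ when two points move to the right and approach each other.

**Lemma 4.4** *Let $0<x\le x'\le\pi$ and $0<t\le t'<\pi$. Suppose that $x'-t'$ lies between $0$ and $x-t$, endpoints included. Then*

$$G(x,t)\le G(x',t')+\frac2\pi(x'-x)F(t').\tag{14}$$

**Proof.** If $x'=t'$, the right side is $+\infty$. So assume $x'\ne t'$.

We first bound the derivatives of $G$ at a general real point $(x,t)$ with $x\ne t$. With $\xi=\pi-x$,

$$\pi G_x=2F(\xi)-F(\xi+t)-F(\xi-t),\qquad\pi G_t=F(\xi+t)-F(\xi-t).$$

Since $|\xi-t|\le\max(\xi,t)$, we have $F(\xi-t)\le F(\xi)+F(t)$. Hence

$$\pi(G_x+G_t)=2F(\xi)-2F(\xi-t)\ge-2F(t).\tag{15}$$

If $t<x$, then $|\xi-t|\le\xi+t<\pi$, so

$$G_t\ge0.\tag{16}$$

If $t>x$, then $0<\xi+t-\pi<\min(\xi,t)$, so $\cot(\xi+t)$ exceeds both $\cot\xi$ and $\cot t$. Thus

$$F(\xi+t)\le1-\xi\cot\xi-t\cot t\le F(\xi)+F(t),$$

and consequently

$$\pi G_x\ge-2F(t).\tag{17}$$

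Now join $(x,t)$ to $(x',t')$ by two segments.

- If $t<x$, then $x'-x\le t'-t$. Increase both coordinates by $x'-x$, then increase the second to $t'$. Use (15) and (16).
- If $t>x$, then $t'-t\le x'-x$. Increase both coordinates by $t'-t$, then increase the first to $x'$. Use (15) and (17).

Neither path meets the diagonal, and the second coordinate never exceeds $t'$. Integration along the path gives (14). ■

For a probability measure $\nu$ with compact support in $(0,\pi)$, define

$$V_\nu(z)=\frac{2\omega}\pi(\pi-x)-\int G(z,t)\,d\nu(t).$$

By Lemma 4.3, $V_\nu$ satisfies (13), and

$$V_\nu(z)=\int\ln|z-t|\,d\nu(t)-2\ln|z|+H_\nu(z)\tag{18}$$

with $H_\nu$ harmonic near $S$.

**Theorem 4.5** *Every compact set $E\subset(0,\pi-a]$ with $m(E)=\pi-2a$ carries a probability measure $\nu$ such that $V_\nu\ge0$ on $S$ and $\partial_xV_\nu(\pi)<0$.*

**Proof.** Step 1 treats $E=I$. Step 2 transports the measure to a general $E$ and proves nonnegativity on the real axis. Step 3 extends this to the strip.

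**Step 1.** Let $p(z)=J(\tan a\,\cot z)$. This function is nonnegative, $\pi$-periodic, and even in $x$ and in $y$. It vanishes on $I$ and is harmonic off $(I\cup\{0\})+\pi\mathbb Z$. The function $p(z)+\ln|z|$ is harmonic near $0$, and $p(z)\to J(i\tan a)=\omega$ as $|y|\to\infty$. The Riesz mass of $p$ on $I$ is $1$, because $\tan a\cot z$ maps the interior of $S$ conformally onto a neighbourhood of $[-1,1]$.

Consider the slit strip $D=\{0<x<\pi/2\}\setminus I$. Let $w$ be the bounded solution of the Dirichlet problem in $D$ with values $p$ on the line $x=\pi/2$, and $0$ on the line $x=0$ and on the slit. The data are continuous and all boundary points are regular. The maximum principle gives $0\le w\le p$. Define

$$v(z)=\begin{cases}2p(z)-w(z),&0\le x\le\pi/2,\\ w(\pi-\bar z),&\pi/2\le x\le\pi.\end{cases}$$

Then $v$ is nonnegative and continuous on $S\setminus\{0\}$. It vanishes on $I$ and on the line $x=\pi$, and

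$$v(z)+v(\pi-\bar z)=2p(z).\tag{19}$$

The function $v-p$ is odd with respect to the line $x=\pi/2$, and $w$ extends by odd reflection across $x=0$. By the reflection principle, $v$ is harmonic near every point of $S\setminus(I\cup\{0\})$, and $v+2\ln|z|$ is harmonic near $0$. For $y\ne0$ we have $v_x(iy)=-w_x(iy)=v_x(\pi+iy)$, so $v$ satisfies (13).

Since $v\ge0$ and $v=0$ on $I$, the function $v$ is subharmonic inside $S$. Write $\Delta v=2\pi\nu_0$ there. The measure $\nu_0$ is carried by $I$, and (19) shows that it has mass $1$.

By (18), $v=V_{\nu_0}+h$ with $h$ harmonic near $S$. The function $h$ is bounded and satisfies (13). Hence $h(z)+h(\pi-\bar z)$ has zero normal derivative on both sides of $S$. It extends by reflection to a bounded harmonic function on $\mathbb C$, and so is constant. By (19) and Lemma 4.3, its limit as $y\to\infty$ is $2\omega-2\omega=0$. Thus $h$ vanishes on both sides of $S$, and $h\equiv0$.

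We have shown that $V_{\nu_0}=v\ge0$. Since $G_x(\pi,t)=-\frac2\pi F(t)$, Hopf's lemma at $z=\pi$ gives

$$\lambda_0:=-\partial_xV_{\nu_0}(\pi)=\frac2\pi\Big(\omega-\int F\,d\nu_0\Big)>0.\tag{20}$$

**Step 2.** Define

$$\tau(x)=\begin{cases}\pi-a-m(E\cap[x,\pi-a]),&0\le x\le\pi-a,\\ x,&\pi-a\le x\le\pi.\end{cases}$$

This function is nondecreasing and $1$-Lipschitz, and $\tau(x)\ge x$. It maps $[0,\pi-a]$ onto $I$ and is constant on the closure of each component of $[0,\pi-a]\setminus E$. Hence $\tau(E)=I$.

Let $\nu$ be the image of $\nu_0$ under the increasing map $t'\mapsto\min\{t\in E:\tau(t)=t'\}$. Then $\nu$ is a probability measure on $E$, and its image under $\tau$ is $\nu_0$.

Apply Lemma 4.4 with $x'=\tau(x)$ and $t'=\tau(t)$, and integrate against $d\nu(t)$. In view of (20), we obtain

$$V_\nu(x)\ge V_{\nu_0}(\tau(x))+\lambda_0(\tau(x)-x)\ge0,\qquad0<x\le\pi.\tag{21}$$

Near $\pi$ we have $\tau(x)=x$, and both functions vanish at $\pi$. So $-\partial_xV_\nu(\pi)\ge\lambda_0>0$.

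**Step 3.** By (18), (21) and the inequality $|z-t|\ge|x-t|$, the lower limit of $V_\nu$ at every point of $[0,\pi]$, taken within $S$, is nonnegative. At $0$ the limit is $+\infty$.

In the half-strip $y>0$, consider $Q(z)=V_\nu(z)+V_\nu(\pi-\bar z)$. By (13), its normal derivative vanishes on both vertical sides. It therefore extends to a periodic harmonic function in the upper half-plane. This function is bounded below and has nonnegative lower limits on $\mathbb R$, so $Q\ge0$.

It follows that $V_\nu(iy)=Q(iy)\ge0$. The Phragmén–Lindelöf principle in the half-strip now gives $V_\nu\ge0$ for $y>0$. The case $y<0$ follows by symmetry. ■

**Proof of Theorem 3.1.** Rescale frequencies by $t\mapsto bt$, which preserves $\eta$ and $LR$. We may then assume that

$$R=\pi-a,\qquad m(E)=\pi-2a,\qquad L=k,\qquad LR\,\Psi(\eta)=k\omega.$$

Let $\rho=\max_E|\mu^{\rm ft}|$. As $\mu^{\rm ft}$ is a nonzero entire function, $\rho>0$. If $\rho=1$, then (8) holds strictly. So let $\rho<1$, which implies $0\notin E$. Take $u$ from Lemma 4.2 and $\nu$ from Theorem 4.5.

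*The inequality.* Put $V(z)=V_\nu(|x|+iy)$ for $|x|\le\pi$ and $V(z)=0$ otherwise. Let

$$\lambda(y)=-\partial_xV_\nu(\pi+iy).$$

This function is continuous and nonnegative, and $\lambda(0)>0$. By (13) and (18), the distribution $\Delta V$ is the locally finite signed measure given by

$$\begin{aligned}\langle\Delta V,\psi\rangle={}&2\pi\int\big(\psi(t)+\psi(-t)\big)d\nu(t)-4\pi\psi(0)\\&+\int\lambda(y)\big[\psi(\pi+iy)+\psi(-\pi+iy)-2\psi(iy)\big]dy.\end{aligned}$$

For $Y>2$, let $\chi(y)$ equal $1$ for $|y|\le Y$, vanish for $|y|\ge Y^2$, and be linear in between. Then $\chi V\ge0$ has compact support, and

$$\Delta(\chi V)=\chi\Delta V+2\chi'V_y+\chi''V$$

is a finite signed measure. The mollifications of $u$ are smooth and subharmonic, and they converge to $u$ locally uniformly. Hence $\langle\Delta(\chi V),u\rangle\ge0$. Since $u$ is even in $x$ and vanishes on $E$, this reads

$$2\pi u(0)+\int\chi(y)\lambda(y)\big[u(iy)-u(\pi+iy)\big]dy\le\iint_Su\,(2\chi'V_y+\chi''V).\tag{22}$$

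The term containing $\chi'$ tends to $0$ as $Y\to\infty$, by (12) and Lemma 4.3. The measure $\chi''$ has negative masses at $\pm Y$, which we may discard because $uV\ge0$. It has masses $(Y^2-Y)^{-1}$ at $\pm Y^2$. Moreover, $\int_0^\pi V(x\pm iY^2)\,dx\to\pi\omega$. By (12), the right side of (22) is therefore at most

$$\frac{2\big(kY^2+\ln(2/\rho)\big)}{Y^2-Y}\big(\pi\omega+o(1)\big)+o(1)=2\pi k\omega+o(1).$$

The integrand on the left of (22) is nonnegative by (12). Fatou's lemma gives

$$\operatorname{arccosh}\frac1\rho+\frac1{2\pi}\int_{-\infty}^{\infty}\lambda(y)\big[u(iy)-u(\pi+iy)\big]dy\le k\omega.\tag{23}$$

Dropping the integral proves (8).

*The case of equality.* The stated conditions give equality by (7) and Lemma 3.2.

Conversely, suppose that $1/\rho=\cosh k\omega$. Then the integral in (23) vanishes. As $\lambda(0)>0$, continuity gives $u(\pi)=u(0)$, that is,

$$\Big|\int\cos(\pi s)\,d\mu(s)\Big|=1.$$

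So $\mu$ is carried by integers of a single parity. Let $j\le k$ be the largest modulus of a point in its support. Then $\rho^{-1}e^{ijt}\mu^{\rm ft}(t)=P(e^{2it})$ for a nonconstant polynomial $P$ of degree $j'\le j$. We have $|P|\le1$ on a subset of the unit circle of length $2\pi-4a$. By Lemma 4.1,

$$\cosh k\omega=P(1)\le\mathcal T_{j'}(\sec a)=\cosh j'\omega.$$

Thus $j'=j=k$, so $k$ is an integer and $P$ is extremal in Lemma 4.1. The condition $\mu^{\rm ft}(0)=1$ forces $t_0\in\pi\mathbb Z$, and then $\mu^{\rm ft}=\Phi_k$.

Finally, $\{t\in[0,\pi]:|\Phi_k(t)|\le\rho\}=I$. So $E$ is a closed subset of $I$ of full measure, and $E=I$. ■
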